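\documentclass[12pt]{article}
\usepackage[letterpaper, left=1.2in,right=1.2in]{geometry}
\usepackage{amsmath, amsfonts, amssymb, amsthm}
\usepackage[colorlinks, citecolor=blue, linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\e}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Cl}{\mathcal{C}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Nd}{\mathcal{Z}}
\renewcommand{\H}{\mathcal{H}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sd}{\operatorname{sd}}

\begin{document}

\title{Correcting Gaussian Proposals for Smooth Log-Sobolev Targets: Polynomial Iteration Lengths, Minimax Cutoff Profiles, and a $\log\log d$ Barrier}
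\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Independence Metropolis-Hastings (IMH) needs about $e^H$ iterations when the target has relative entropy $H$ from the proposal and the log weight concentrates. We study how much of this cost is unavoidable when the proposal is a Gaussian on $\R^d$, the target satisfies a log-Sobolev inequality, and the log weight has a bounded Hessian. With these two constants and the total variation accuracy held fixed, a composition of short IMH runs produces a draw from $\widetilde O(H^3)$ evaluations of the unnormalized weight, after one calibration costing $\widetilde O(H^3\log\log d)$. Neither gradients nor convexity are used. The iterated logarithm cannot be removed. For large $H\le d$, every sampler needs $\min\{e^{H/2},\log\log d\}$ queries in the worst case, even on strongly log-concave targets and with derivatives of all orders. If the budget may not depend on $d$, and the Hessian bound tends to zero as $H\to\infty$, then IMH is asymptotically minimax among all samplers and its Gaussian cutoff profile is the minimax error.
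\end{abstract}

\section{Introduction}

Laplace and variational methods replace a target measure $\Pi$ on $\R^d$ by a Gaussian measure $\Q$. The approximation is then commonly corrected with the weight $w=d\Pi/d\Q$, either by importance sampling or by the independence Metropolis-Hastings (IMH) algorithm. Both corrections need $w$ only up to a constant, and their iteration lengths depend only on the law of $w$.

The price is exponential in the relative entropy $\H(\Pi,\Q)=\int\log(w)\,d\Pi$. When $\log(w)$ concentrates, Chatterjee and Diaconis \cite{CD} show that importance sampling needs about $\exp(\H(\Pi,\Q))$ draws. Brown \cite{Brown} proves the same law for IMH. If $\log(w)$ is asymptotically normal with diverging variance, he further shows that the worst-case $L^1$ error of the ergodic average tends to $2(1-\Phi(z))$ at iteration length
\begin{align}
T=\exp\left(\H(\Pi,\Q)+z\sqrt{\Var_\Pi(\log w)}\right),
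\label{eq:brown}
\end{align}
where $\Phi$ is the standard Gaussian distribution function. Local algorithms avoid the exponential, but their general guarantees grow with $d$.

We ask whether \eqref{eq:brown} is a property of these two algorithms or of the correction problem itself. A sampler may evaluate $w$ at any adaptively chosen points, and we count the evaluations. We assume that $\H(\Pi,\Q)\le H$, that $\log(w)$ has a bounded Hessian, and that $\Pi$ satisfies a log-Sobolev inequality.

Our results are as follows. Section~\ref{section:upper} constructs a multiscale IMH algorithm. For fixed accuracy and fixed Hessian and log-Sobolev constants, it uses $\widetilde O(H^3)$ weight evaluations per draw in every dimension, after a calibration that uses $\widetilde O(H^3\log\log d)$. Here $\widetilde O(A)$ hides powers of $\log A$. Section~\ref{section:applications} gives examples and shows that order $H$ evaluations are necessary for large $H\le d$. Section~\ref{section:lower} proves that the dependence on $\log\log d$ is also necessary. For large $H\le d$, and a log-Sobolev bound exceeding that of $\Q$, the optimal number $\mathsf T(d,H)$ of evaluations satisfies
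\[
\log \mathsf T(d,H)\asymp\min\{H,\ \log(H+\log\log d)\}.
\]
Section~\ref{section:lower} also shows that, in the limit of a vanishing Hessian bound, the cutoff profile of IMH is minimax among all samplers whose budget does not depend on $d$. Thus the exponential law holds for every dimension-free method, and it disappears once $\log\log d$ evaluations are affordable. We do not determine the best power of $H$, which lies between $1$ and $3$, and the constants are not tuned for practical use.

Earlier bounds for samplers based on density evaluations use other parameters. Random walk Metropolis needs order $d$ steps on well-conditioned targets \cite{ALPW}. Dimension-free guarantees are known in terms of the trace of the reference covariance \cite{ALPW} or the Lipschitz constant of a concave log weight \cite{GLL}. The relative entropy controls neither quantity. Pitt \cite{Pitt} studies autoregressive corrections of Laplace proposals when the variance of the log weight stays bounded. With gradients and no entropy bound, $d^{o(1)}$ queries suffice for well-conditioned log-concave targets \cite{OpenAI}, and $\exp(c(\log d)^{1/3})$ are necessary \cite{ZS}. Dogariu \cite{Dogariu} gives lower bounds against derivatives of all orders, also without an entropy bound. The divergence lower bounds in \cite{BP} concern algorithms that select one of several independent proposals.

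Several ideas used here come from earlier work. The outer loop of our algorithm is the proximal sampler \cite{LST,CCSW}. The inner loop reverses a noising process as in \cite{RDMC}, with auxiliary variables as in \cite{AR} and a schedule found by bisection as in \cite{SVV}. Hiding a scale underlies the $\log\log$ lower bound in the condition number in \cite{CGLLR} and the diffusion lower bound in \cite{XP}. Moment matching with Chebyshev polynomials is standard in statistical lower bounds \cite{WY}.

\section{Background and Motivation}
\label{section:background}

After an affine change of variables, $\Q=N(0,I_d)$. Write $f=\log(w)$ and $\mu(\phi)=\int\phi\,d\mu$. A probability measure $\nu$ satisfies $\mathrm{LSI}(\kappa)$ if
\[
\H(\mu,\nu)\le\frac\kappa2\int\left|\nabla\log\frac{d\mu}{d\nu}\right|^2d\mu
\]
for all $\mu$. For $H\ge1$, $L>0$ and $\kappa\ge1$, let $\Cl_d(H,L,\kappa)$ be the class of targets with $f\in C^2(\R^d)$ such that
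\[
\H(\Pi,\Q)\le H,\qquad \sup_x\norm{\nabla^2f(x)}_{\mathrm{op}}\le L,\qquad \Pi\text{ satisfies }\mathrm{LSI}(\kappa).
\]

A \emph{weight query} at $x$ returns $f(x)+c$, where $c$ is an unknown constant that does not depend on $x$. A \emph{derivative query} also returns all derivatives of $f$ that exist at $x$. A \emph{sampler with $T$ queries} is a randomized algorithm that knows the class, makes at most $T$ adaptive queries, and outputs any point of $\R^d$. Its error is the total variation distance between the law of this point and $\Pi$.

We use the following facts from \cite{BGL}. An $\alpha$-strongly log-concave measure satisfies $\mathrm{LSI}(1/\alpha)$. Log-Sobolev constants add under independent sums and are multiplied by $a^2$ under $a$-Lipschitz maps. If $\nu$ satisfies $\mathrm{LSI}(\kappa)$, then $\Var_\nu(\phi)\le\kappa\,\nu(|\nabla\phi|^2)$, and $\nu(\phi>\nu(\phi)+r)\le e^{-r^2/(2\kappa)}$ for $1$-Lipschitz $\phi$. Talagrand's inequality states that $W_2(\mu,\nu)^2\le2t\,\H(\mu,\nu)$ for $\nu=N(a,tI)$. Unless stated otherwise, $C$ is an absolute constant that may change from line to line.

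The only property of IMH that we need comes from the coupling with common draws, which is studied in \cite{DJKW}.

\begin{lemma}
\label{lemma:imh}
Run IMH with proposal $\mu$ and target $\nu=W\mu$, where $W>0$. Use $m$ draws from $\mu$, the first of which is the initial state. For every $u>0$, the total variation distance from the law of the final state to $\nu$ is at most
\[
\nu(W>u)+\exp\{-m\,\nu(W\le u)/u\}.
\]
\end{lemma}

\begin{proof}
Start a second chain at $Y\sim\nu$, and give it all $m$ draws as proposals, with the same uniform variables. Before its first acceptance, every draw has weight below $W(Y)$, and hence so does the state of the first chain. The first chain therefore moves to the first draw that the second accepts, and the two agree from then on. If $W(Y)\le u$, each draw is accepted from $Y$ with probability at least $\mu(1\wedge W/u)\ge\nu(W\le u)/u$.
\end{proof}

\section{Polynomial Iteration Lengths}
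\label{section:upper}

For $\delta\in(0,1)$ and a sufficiently large absolute constant $C_1$, define
\[
\bar L=1+L,\qquad \ell=\lceil C_1\log(2\kappa\bar LH/\delta)\rceil,\qquad \Lambda=\ell+\log\log(3d).
\]

\begin{theorem}
\label{theorem:upper}
There is a sampler with error at most $\delta$ on every target in $\Cl_d(H,L,\kappa)$ that consists of a calibration stage and a sampling stage. They use at most
\[
C\,\bar L^6H^3\,\ell^4\,\Lambda\log\Lambda
\qquad\text{and}\qquad
C\,\kappa^2\bar L^8H^3\,\ell^6\,\delta^{-2}
\]
weight queries, respectively. One calibration serves for any number of draws.
\end{theorem}

The algorithm builds a draw from coarse scales to fine scales, with one short IMH run per scale. The exact weight of a partial draw is the arithmetic mean of $w$ over its completions, and estimating this mean directly is again exponentially expensive. We use a geometric mean, which is cheap. The two means can differ by a factor of order $e^H$. However, the Hessian bound makes this factor nearly constant, so it almost cancels in the acceptance ratio.

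We now define the algorithm. Set
\begin{align*}
S&=2\bar L^2H, & \eta&=\frac1{48\ell}, & s&=\frac{10^{-5}\delta^2}{\kappa\bar L^4H\ell^2},\\
n&=\lceil S/\eta\rceil, & m&=15\ell, & N&=\lceil\kappa\ell/s\rceil.
\end{align*}
For $t\in[0,1]$, let $\M_t(y,\cdot)=N(\sqrt{1-t}\,y,\,tI_d)$, which is reversible for $\Q$. Define
\[
\sigma_t(y)^2=\Var_{\M_t(y,\cdot)}(f),\qquad \psi(t)=\Q(\sigma_t^2).
\]
A grid $0=t_0<\dots<t_K=s$ is \emph{balanced} if $\psi(t_k)-\psi(t_{k-1})\le\eta$ for every $k$. The calibration stage searches for such a grid. Let $\Delta_k=(t_k-t_{k-1})/(1-t_{k-1})$, so that $\M_{\Delta_k}\M_{t_{k-1}}=\M_{t_k}$ and $\sum_k\Delta_k\le2s$.

The sampling stage draws $x\sim\Q$ and applies the following sweep $N$ times.
\begin{enumerate}
\item Draw $y_K\sim\M_s(x,\cdot)$.
\item For $k=K,\dots,1$, run IMH with $m$ draws on tuples $(y,x_1,\dots,x_n)$. The proposal and the unnormalized weight are
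\begin{align}
\M_{\Delta_k}(y_k,dy)\prod_{i=1}^n\M_{t_{k-1}}(y,dx_i)
\qquad\text{and}\qquad
\prod_{i=1}^nw(x_i)^{1/n}.
\label{eq:inner}
\end{align}
Let $y_{k-1}$ be the first component of the final state.
\item Replace $x$ by $y_0$.
\end{enumerate}

We first prove a general comparison between relative entropy and the variance of the log weight. Chen \cite{Chen} proves a bound related to \eqref{eq:mgf} for concave functions, also by a drift representation.

\begin{lemma}
\label{lemma:follmer}
Let $\gamma$ be a standard Gaussian measure in any dimension, and let $g\in C^2$ satisfy $\norm{\nabla^2g}_{\mathrm{op}}\le\lambda$. Suppose $\nu\propto e^g\gamma$ is a probability measure with $D=\H(\nu,\gamma)<\infty$, which is automatic if $\lambda<1$. Then
\[
|\sd_\gamma(g)-\sqrt{2D}|\le\lambda\sqrt{2D},\qquad |\H(\gamma,\nu)-D|\le\lambda D.
\]
In particular, if $\lambda\le1/2$, then
\begin{align}
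D\le2\Var_\gamma(g),\qquad \log\gamma\bigl(e^{g-\gamma(g)}\bigr)\le3\Var_\gamma(g).
\label{eq:mgf}
\end{align}
\end{lemma}

\begin{proof}
We use F\"ollmer's drift \cite{Follmer,Lehec}. Reweight Wiener measure on paths $(X_t)_{t\le1}$ by $(d\nu/d\gamma)(X_1)$. Let $P_r$ denote convolution with $N(0,rI)$, and put
\[
v_t=\nabla\log P_{1-t}e^g(X_t)=\E(\nabla g(X_1)\mid\mathcal F_t).
\]
Then $X_1\sim\nu$, the process $B_t=X_t-\int_0^tv_r\,dr$ is an $(\mathcal F_t)$-Brownian motion, and
\begin{align}
\log\frac{d\nu}{d\gamma}(X_1)=\int_0^1v_t\cdot dB_t+\frac12\int_0^1|v_t|^2dt,\qquad \E\int_0^1|v_t|^2dt=2D.
\label{eq:follmer}
\end{align}
Let $A=X_1-B_1$, so that $\E|A|^2\le2D$. The Clark-Ocone formula gives $\Var_\gamma(g)=\E\int_0^1|u_t|^2dt$ with $u_t=\E(\nabla g(B_1)\mid\mathcal F_t)$. Since $\E|u_t-v_t|^2\le\lambda^2\E|A|^2$, the first inequality is the triangle inequality in $L^2$.

For the second, Taylor's theorem gives
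\[
|g(X_1)-g(B_1)-\nabla g(X_1)\cdot A|\le\lambda|A|^2/2.
\]
We take expectations and use $\E\{g(X_1)-g(B_1)\}=D+\H(\gamma,\nu)$ and $\E\{\nabla g(X_1)\cdot A\}=\int_0^1\E|v_t|^2dt=2D$. Finally, $\H(\gamma,\nu)=\log\gamma(e^{g-\gamma(g)})$, which gives \eqref{eq:mgf}.
\end{proof}

For a target in $\Cl_d(H,L,\kappa)$, the lemma gives
\begin{align}
\Var_\Q(f)\le S,\qquad \H(\Q,\Pi)\le\bar LH.
\label{eq:basic}
\end{align}
The next lemma is the only place where the dimension enters.

\begin{lemma}
\label{lemma:calibration}
With at most $CS^3\ell^4\Lambda\log\Lambda$ weight queries, one can construct a grid with $K\le CS\ell$ that is balanced with probability at least $1-\delta/2$.
\end{lemma}

\begin{proof}
Let $f_j$ be the Hermite component of $f$ of degree $j$. Then
\[
\psi(t)=\sum_{j\ge1}\{1-(1-t)^j\}\,\Q(f_j^2).
\]
Thus $\psi$ is nondecreasing and concave, with $\psi(0)=0$ and $\psi\le S$. The Poincar\'e inequality for each coordinate of $\nabla f$ gives
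\[
\psi'(0)=\Q(|\nabla f|^2)\le\Q(f_1^2)+L^2d\le S+L^2d.
\]
Put $\e=\eta/4$. Take the candidates $u_0=0$ and $u_i=s(1+\e/S)^{i-P}$ for $1\le i\le P$, where $P\ge 1$ is the least integer with $u_1\le\e/(S+L^2d)$. By concavity, $\psi(u_{i+1})-\psi(u_i)\le\e$ for all $i$. Also, $\log(P+1)\le C\Lambda$.

Suppose we can estimate $\psi$ to within $\e$. For each level $\tau\in\{\e,2\e,\dots,\lceil S/\e\rceil\e\}$, bisect the index set $\{0,\dots,P\}$, keeping the upper half exactly when the estimate at the midpoint is at most $\tau$. The search ends at a pair $i,i+1$. If $\tau\le\psi(s)$, then $\psi(u_i)\le\tau+\e$ and $\psi(u_{i+1})\ge\tau-\e$, so
\[
\psi(u_{i+1})\in[\tau-\e,\tau+2\e].
\]
Let the grid consist of $0$, $s$ and these points $u_{i+1}$. Every open subinterval of $[0,\psi(s)]$ longer than $4\e$ contains one of the displayed intervals. Hence the grid is balanced. The searches use at most $CS\ell\Lambda$ estimates.

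To estimate $\psi(t)$, draw $Y\sim\Q$ and conditionally independent $X,X'\sim\M_t(Y,\cdot)$. Then $\{f(X)-f(X')\}^2/2$ has mean $\psi(t)$. Its second moment is at most $CS^2$, by \eqref{eq:mgf} for $g=\pm f/(2\sqrt S)$. A median of means of $CS^2\e^{-2}\log(1/p)$ copies has error at most $\e$ with probability at least $1-p$. A union bound over all estimates allows $\log(1/p)\le C\ell\log\Lambda$, which gives the stated count.
\end{proof}

We compare the algorithm with an \emph{exact chain}, in which the $k$th IMH run is replaced by a draw from
\[
G_k(y_k,dy)\propto(\M_{t_{k-1}}w)(y)\,\M_{\Delta_k}(y_k,dy).
\]
By reversibility, the $G_k$ are the backward kernels of the chain that starts from $\Pi$ and moves by $\M_{\Delta_1},\dots,\M_{\Delta_K}$. An exact sweep started from $\Pi$ therefore has $y_k\sim\Pi\M_{t_k}$.

An exact sweep observes $x$ with Gaussian noise of variance $s/(1-s)$ and resamples $x$ from its conditional law. This is the proximal sampler. Under $\mathrm{LSI}(\kappa)$, one step with noise variance $r$ divides $\H(\cdot,\Pi)$ by at least $(1+r/\kappa)^2$ \cite[Theorem 3]{CCSW}. Let $\Prob$ be the law of all the states $y_k$ in $N$ exact sweeps started from $\Q$, and let $\mu_N$ be the law of the output. By \eqref{eq:basic},
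\begin{align}
\H(\mu_N,\Pi)\le(1+s/\kappa)^{-2N}\bar LH\le e^{-\ell}\bar LH.
\label{eq:mixing}
\end{align}

\begin{lemma}
\label{lemma:concentration}
Let $\phi$ be $L\sqrt s$-Lipschitz. For each state $y_k$ of each exact sweep and every $a\ge0$,
\[
\Prob\left(\phi(y_k)>\Q(\phi)+\frac{\sqrt{1+a}}{60\,\ell}\right)\le e^{-a}.
\]
\end{lemma}

\begin{proof}
Let $\Prob_\Pi$ be the law of the exact chain started from $\Pi$, and let $\theta=1/(2\bar L)$. By \eqref{eq:mgf} and \eqref{eq:basic},
\[
\Pi(w^{-1-\theta})=\Q(e^{-\theta f})\le\exp(\theta\bar LH+3\theta^2S)=e^{2H}.
\]
H\"older's inequality then gives $\Prob(E)\le e^{2H}\Prob_\Pi(E)^{1/(3\bar L)}$ for every event $E$. The measure $\Pi\M_{t_k}$ satisfies $\mathrm{LSI}(\kappa)$, and it is within $\sqrt{2H}$ of $\Q$ in $W_2$. Therefore
\[
\Prob\left(\phi(y_k)>\Q(\phi)+L\sqrt s\,(\sqrt{2H}+r)\right)\le\exp\left(2H-\frac{r^2}{6\kappa\bar L}\right).
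\]
Choose $r^2=6\kappa\bar L(2H+a)$. Then $\sqrt{2H}+r\le5\sqrt{\kappa\bar LH(1+a)}$, and the definition of $s$ gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem:upper}]
Lemma~\ref{lemma:calibration} gives the cost of calibration. The sampling stage uses $NKmn\le C\kappa^2\bar L^8H^3\ell^6\delta^{-2}$ queries. It remains to show that the error is at most $\delta/2$ for a fixed balanced grid.

Write the proposal in \eqref{eq:inner} in terms of independent standard Gaussian vectors:
\[
y=\sqrt{1-\Delta_k}\,y_k+\sqrt{\Delta_k}\,\xi,\qquad
x_i=\sqrt{1-t_k}\,y_k+\sqrt{t_k-t_{k-1}}\,\xi+\sqrt{t_{k-1}}\,\zeta_i.
\]
The log weight is $g=n^{-1}\sum_if(x_i)$. As a function of $(\xi,\zeta_1,\dots,\zeta_n)$, its Hessian has norm at most $Ls$. Let $\widetilde G_k(y_k,\cdot)$ be the law of $y$ under the target of this IMH run, so that
\[
\widetilde G_k(y_k,dy)\propto(\M_{t_{k-1}}w^{1/n})(y)^n\,\M_{\Delta_k}(y_k,dy).
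\]
Let $\widetilde\Prob$ be the law of the states when each $G_k$ is replaced by $\widetilde G_k$, and let $\widehat\Prob$ be their law under the algorithm.

\emph{The cost of using geometric means.}
In the Gaussian coordinates, the target of the IMH run is $1/2$-strongly log-concave. Hence $\widetilde G_k(y_k,\cdot)$ satisfies $\mathrm{LSI}(2\Delta_k)$. With $\Gamma_t=\log\M_tw-n\log\M_tw^{1/n}$, this gives
\[
\H\bigl(G_k(y_k,\cdot),\widetilde G_k(y_k,\cdot)\bigr)\le\Delta_k\int|\nabla\Gamma_{t_{k-1}}(y)|^2\,G_k(y_k,dy).
\]
For $\beta\in[0,1]$, let $\nu_\beta\propto w^\beta\M_t(y,\cdot)$. Differentiation under the integral gives
\[
\nabla\Gamma_t(y)=\sqrt{1-t}\,\{\nu_1(\nabla f)-\nu_{1/n}(\nabla f)\}.
\]
For $t\le s$, Talagrand's inequality and \eqref{eq:mgf} give $W_2(\nu_\beta,\nu_0)^2\le4t\,\sigma_t(y)^2$. Since $\nabla f$ is $L$-Lipschitz,
\[
|\nabla\Gamma_t(y)|\le4L\sqrt s\,\sigma_t(y).
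\]
The Gaussian Poincar\'e inequality shows that
\begin{align}
\sd\left\{f(\sqrt{1-t}\,y+\sqrt t\,\xi)-f(\sqrt{1-t}\,y'+\sqrt t\,\xi)\right\}\le L\sqrt t\,|y-y'|.
\label{eq:lipschitz}
\end{align}
Thus $\sigma_t$ is $L\sqrt s$-Lipschitz. Since $\Q(\sigma_t)\le\sqrt S$, Lemma~\ref{lemma:concentration} gives $\E\,\sigma_{t_{k-1}}(y_{k-1})^2\le3S$ under $\Prob$. By the chain rule for relative entropy,
\[
\H(\Prob,\widetilde\Prob)\le N\cdot2s\cdot16L^2s\cdot3S\le384\cdot10^{-5}\,\delta^2.
\]
Pinsker's inequality gives $\|\Prob-\widetilde\Prob\|_{TV}\le\delta/10$.

\emph{The cost of stopping each IMH run.}
Let $b_k(y_k)$ be the standard deviation of $g$ under the proposal. By \eqref{eq:lipschitz} and the triangle inequality, $b_k$ is $L\sqrt s$-Lipschitz. Conditioning on $y$ gives
\[
\Q(b_k^2)=\psi(t_k)-\psi(t_{k-1})+\psi(t_{k-1})/n\le2\eta.
\]
Call $y_k$ good if $b_k(y_k)\le2\sqrt\eta$. By Lemma~\ref{lemma:concentration} with $a=\ell$, all $NK$ input states are good with $\Prob$-probability at least $1-NKe^{-\ell}$.

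Suppose $y_k$ is good. Let $\mu$, $\nu$ and $W$ be the proposal, target and normalized weight of its IMH run. Jensen's inequality gives $W\le e^{g-\mu(g)}$. Since $(\ell+1)Ls\le1/2$, we may apply \eqref{eq:mgf} to $(\ell+1)g$, and so
\[
\nu(W>e^2)\le e^{-2\ell}\mu(W^{\ell+1})\le\exp\{-2\ell+12(\ell+1)^2\eta\}\le e^{-\ell}.
\]
By Lemma~\ref{lemma:imh} with $u=e^2$, the law of the output of the run is within $2e^{-\ell}$ of $\widetilde G_k(y_k,\cdot)$. Coupling one step at a time gives
\[
\|\widehat\Prob-\widetilde\Prob\|_{TV}\le\widetilde\Prob(\text{some input is not good})+2NKe^{-\ell}\le\delta/10+3NKe^{-\ell}.
\]

Together with \eqref{eq:mixing}, the error is at most $\delta/5+3NKe^{-\ell}+(e^{-\ell}\bar LH)^{1/2}$. Since $NK\le C\kappa^2\bar L^6H^2\ell^4\delta^{-2}$, this is at most $\delta/2$ when $C_1$ is large.
\end{proof}

\section{Applications}
\label{section:applications}

The first example separates relative entropy from the parameters in earlier dimension-free bounds. The second shows that a power of $H$ is needed in Theorem~\ref{theorem:upper}.

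\subsection{Application: Rapidly oscillating weights}

Let $e_1,\dots,e_d$ be an unknown orthonormal basis, let $\e=(H/d)^{1/4}$, and take
\[
f(x)=\frac{\e^2}2\sum_{i=1}^d\cos(e_i\cdot x/\e)+\text{constant}.
\]
Then $L=1/2$ and $\Var_\Q(f)\le H/4$, so $\Pi\in\Cl_d(H,1/2,2)$ by \eqref{eq:mgf}. As $H/d\to0$, we have $\Var_\Q(f)\sim H/8$, and Lemma~\ref{lemma:follmer} shows that the relative entropy is of order $H$. In contrast, $\Q(|\nabla f|^2)\sim\sqrt{dH}/8$, and every matrix that dominates $-\nabla^2f$ everywhere has trace at least $d/2$. Bounds based on a Lipschitz constant or a trace are therefore polynomial in $d$. For $H=(\log d)^2$, the quantity $\exp(\H(\Pi,\Q))$ is superpolynomial in $d$, whereas Theorem~\ref{theorem:upper} uses $\widetilde O((\log d)^6)$ queries at fixed accuracy.

\subsection{Application: Unknown Gaussian mean mismatches}

The following is a standard argument about linear measurements. Compare the lower bound in \cite{GLL}.

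\begin{lemma}
\label{lemma:linear}
Let $H\le d$ be sufficiently large. Every sampler with $T\le H/1000$ weight queries has error greater than $1/2$ on some target $N(\mu,I_d)$ with $|\mu|^2/2\le H$.
\end{lemma}

\begin{proof}
Draw $\mu\sim N(0,(H/d)I_d)$ and answer a query $x$ with $\mu\cdot x$. After orthonormalization, the queries reveal at most $T$ independent $N(0,H/d)$ coordinates of $\mu$. The remaining coordinates keep their prior law. The output $X$ therefore satisfies
\[
\E\{(\mu\cdot X)^2\,\mathbf 1(|X|\le4\sqrt d)\}\le16H(T+1).
\]
Let $A=\{x:|x|\le4\sqrt d,\ \mu\cdot x\ge H/4\}$. Markov's inequality bounds the probability of $X\in A$ by $256(T+1)/H\le0.3$. As $H\to\infty$, we have $H/2\le|\mu|^2\le2H$ with probability tending to $1$. For these $\mu$, the $N(\mu,I_d)$-measure of $A$ tends to $1$ uniformly.
\end{proof}

\section{Absence of Dimension-free Acceleration}
\label{section:lower}

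We now show that the dependence on $d$ in Theorem~\ref{theorem:upper} is necessary. Define the best error that $T$ derivative queries can guarantee in every dimension by
\[
\mathcal E_T(H,L)=\sup_{d\ge1}\ \inf_{\text{samplers}}\ \sup_{\Pi\in\Cl_d(H,L,2)}\norm{\mathrm{Law}(\text{output})-\Pi}_{TV}.
\]
The sampler may depend on $d$. Only its budget is fixed.

\begin{theorem}
\label{theorem:profile}
Fix $z\in\R$ and let $T_H(z)=\lfloor\exp(H+z\sqrt{2H})\rfloor$. For any numbers $L_H>0$,
\[
\liminf_{H\to\infty}\mathcal E_{T_H(z)}(H,L_H)\ge1-\Phi(z).
\]
If also $L_H\to0$, then $\mathcal E_{T_H(z)}(H,L_H)\to1-\Phi(z)$. In that case the limit is attained by the final state of IMH with $T_H(z)$ draws from $\Q$.
\end{theorem}

The lower bound also applies to the risk studied in \cite{Brown}. Suppose a method outputs a random probability measure $\widehat\Pi$, such as an ergodic average. Then
\[
\sup_{\norm\phi_\infty\le1}\E|\widehat\Pi(\phi)-\Pi(\phi)|\ge2\|\E\widehat\Pi-\Pi\|_{TV},
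\]
and $\E\widehat\Pi$ is the output law of a sampler with the same queries. No such method improves on the profile $2(1-\Phi(z))$ uniformly in the dimension.

\begin{theorem}
\label{theorem:complexity}
Fix $L>0$, $\kappa>1$ and $\delta\in(0,1/2)$. Let $\mathsf T(d,H)$ be the least number of weight queries with which error $\delta$ can be guaranteed on $\Cl_d(H,L,\kappa)$. There are positive constants $c,C,H_0$, depending only on $L,\kappa,\delta$, such that for $H_0\le H\le d$,
\[
c\min\{e^{H/2},\,H+\log\log d\}\le\mathsf T(d,H)\le C\min\{e^{CH},\,(H+\log\log d)^5\}.
\]
With derivative queries, and on the strongly log-concave members of the class, at least $\min\{e^{H/2},\log\log d\}$ queries are still needed.
\end{theorem}

We first prove a more general result. It says that a sampler with few queries faces the same obstruction as one that must select among $T+1$ independent proposals with log-normal weights.

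\begin{theorem}
\label{theorem:general_lower}
There is a sequence $\e_d\to0$ with the following property. Let $d$ be large, $1\le h\le\log\log d$, $T\le\log\log d$ and $u\in\R$. For every sampler with $T$ derivative queries, there is a target with $f\in C^\infty$, $\norm{\nabla^2f}_{\mathrm{op}}\le d^{-1/7}$ and $\H(\Pi,\Q)\le h+1$ on which its error is at least
\[
\Phi\left(\frac{u+h}{\sqrt{2h}}\right)^{T+1}-\Phi\left(\frac{u-h}{\sqrt{2h}}\right)-\e_d.
\]
\end{theorem}

The log weight will be a Gaussian random field that has almost all of its variance at one hidden length scale. Small decoy fields at the other scales keep the derivatives from revealing that scale. To handle exact answers, we build the target from noisy values of the field by the following interpolation, which is proved in the appendix. We write $D^p$ for the derivative of order $p$, measured in operator norm.

\begin{lemma}
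\label{lemma:interpolation}
There is an absolute constant $C_0$ with the following property. For $d\ge2$ and $\rho>0$, there are a set $\Nd\subset\R^d$ and a linear map $\I:\R^{\Nd}\to C^\infty(\R^d)$ that reproduces quadratic polynomials. Each $x$ has a set $\Nd(x)\subset\Nd$ of at most $d^{C_0}$ nodes, all within distance $\rho\sqrt d$ of $x$, such that $\I U$ near $x$ depends only on $U|_{\Nd(x)}$ and
\[
\norm{D^p\I U(x)}\le d^{C_0}\rho^{-p}\max_{\Nd(x)}|U|,\qquad p=0,1,2.
\]
A ball of radius $R\ge\rho$ contains at most $d^{C_0}(4R/\rho)^d$ nodes.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{theorem:general_lower}]
All estimates are as $d\to\infty$, uniformly in $h$, $T$, $u$ and the sampler. A quantity is \emph{negligible} if it is $O(d^{-p})$ for every $p$. Let $q=\lceil\log d\rceil$.

\emph{Step 1: two covariance functions.}
Let $p_q$ be the Chebyshev polynomial of degree $q$, transplanted to $[1,q^8]$ so that $p_q(a_i)=(-1)^i$ at its extreme points $1=a_0<\dots<a_q=q^8$. Let $c_i$ be the value at $0$ of the $i$th Lagrange basis polynomial for these points. Then $\sum_ic_ip(a_i)=p(0)$ for every polynomial $p$ of degree at most $q$, and $c_i$ has sign $(-1)^i$. Hence $\sum_ic_i=1$ and
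\[
\sum_i|c_i|=p_q(0)=\cosh\left(q\log\frac{q^4+1}{q^4-1}\right)=1+O(q^{-6}).
\]
Define $k_\pm(r)=\sum_i\max(\pm c_i,0)\,e^{-a_ir}$. Then $k_-(0)=O(q^{-6})$ and $k_+(0)=1+k_-(0)$. Comparing the exponential with its Taylor polynomial of degree $q$ gives the first of the bounds
\begin{align}
\begin{aligned}
|k_+(r)-k_-(r)-1|&\le2/(q+1)! &&\text{for }0\le r\le q^{-8},\\
|k_+(r)-k_-(r)|&\le2e^{-q^2} &&\text{for }r\ge q^2.
\end{aligned}
\label{eq:matching}
\end{align}
The second holds because $a_i\ge1$. Both right sides are negligible.

\emph{Step 2: the random target.}
Let $M=\lfloor\log d/(100\log q)\rfloor$. For $1\le j\le M$, set
\[
\lambda_j=d^{-5/6}q^{11j},\qquad r_j=\tfrac12q^{-4}\lambda_j^{-1/2},\qquad R_j=2q\lambda_j^{-1/2}.
\]
For large $d$, all products $a_i\lambda_j$ lie in $[d^{-5/6},d^{-2/3}]$, the windows $[r_j,R_j]$ are disjoint, and $r_j>2$. Let $F_j^\pm$ be independent smooth centered Gaussian fields on $\R^d$ with covariances $2h\,k_\pm(\lambda_j|x-y|^2)$. Independently, let $J$ be uniform on $\{1,\dots,M\}$, and put
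\[
F=F_J^++\sum_{j\ne J}F_j^-,\qquad F^0=\sum_{j=1}^MF_j^-.
\]
The variance of $F(x)$ is $v=2h+O(hq^{-5})$, and that of $F_j^-(x)$ is $O(hq^{-6})$.

For $p\le3$ and a unit vector $e$, the directional derivative $\partial_e^pF(x)$ has standard deviation at most $C\sqrt h\,d^{-p/3}$. Its increments in $(x,e)$ have standard deviation at most $C\sqrt h\,d^{-p/3}(|x-x'|+|e-e'|)$. Dudley's entropy bound shows that the expected supremum of its absolute value over $|x|\le4\sqrt d$ and $e$ is at most $C d^{-p/3}\sqrt{hd\log d}$. By Markov's inequality, with probability $1-o(1)$,
\begin{align}
\sup_{|x|\le4\sqrt d}\norm{D^pF(x)}\le d^{1/2-p/3}\log d,\qquad p=0,1,2,3.
\label{eq:dudley}
\end{align}
The same bounds hold for $F^0$ and $F_J^-$.

Apply Lemma~\ref{lemma:interpolation} with $\rho=d^{-C_0-4}$. Let $\tau=\rho^3$, let $(\xi_z)_{z\in\Nd}$ be independent standard Gaussian variables, and define
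\[
U(z)=F(z)+\tau\xi_z,\qquad U^0(z)=F^0(z)+\tau\xi_z.
\]
There are $e^{O(d\log d)}$ nodes with $|z|\le4\sqrt d$, so with probability $1-o(1)$ all of them have $|\xi_z|\le d$. For $|x|\le3\sqrt d$, the values of $U$ on $\Nd(x)$ then differ from the quadratic Taylor polynomial of $F$ at $x$ by at most $2\rho^3d^{3/2}$. The same is true for $U^0$ and $F^0$. Therefore
\begin{align}
\norm{D^p(\I U-F)(x)}\le1/d\quad(p\le2),\qquad |\I U^0(x)-F^0(x)|\le1/d.
\label{eq:close}
\end{align}

Let $\chi$ be a fixed smooth function with values in $[0,1]$ that equals $1$ on $[0,2]$ and $0$ on $[3,\infty)$. Define
\[
g(x)=\chi(|x|/\sqrt d)\,\I U(x),\qquad \Pi\propto e^g\Q,
\]
and answer all queries using $g$. By \eqref{eq:dudley}, \eqref{eq:close} and the product rule,
\[
\norm{\nabla^2g}_{\mathrm{op}}\le C(d^{-1/6}+d^{-1/3}+d^{-1/2})\log d\le d^{-1/7}.
\]

\emph{Step 3: the entropy and a test set.}
Let $B=\{|x|\le2\sqrt d\}$ and $W=e^{F-v/2}$. The correlation of $F(x)$ and $F(y)$ lies in $[0,e^{-\lambda_1|x-y|^2}]$. For any square-integrable function $\phi$ of $F(x)$, the Hermite expansion therefore gives
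\[
\Var\left(\int_B\phi(F)\,d\Q\right)\le\Var\{\phi(F(0))\}\iint e^{-\lambda_1|x-y|^2}\Q(dx)\Q(dy).
\]
The double integral equals $(1+4\lambda_1)^{-d/2}$, which is negligible. The variables $W(0)$ and $W(0)\log W(0)$ have variances at most $e^{Ch}\le(\log d)^C$. Hence, with probability $1-o(1)$,
\[
\int_BW\,d\Q=1+O(1/d),\qquad \int_BW\log W\,d\Q=v/2+O(1/d).
\]
Let $\mathcal G$ be the event that these estimates and those of Step 2 hold. On $\mathcal G$, we have $|g-F|\le1/d$ on $B$ and $|g|\le2\sqrt d\log d$ everywhere, while $\Q(B^c)\le e^{-d/2}$. It follows that $\Pi(B^c)$ is negligible, that $w=\{1+O(1/d)\}W$ on $B$, and that $\H(\Pi,\Q)=h+o(1)$. Thus $\Pi$ has the stated properties on $\mathcal G$.

Define
\[
A=\left\{x\in B:\ g(x)>h+u,\ \ |F_j^-(x)|\le q^{-2}\text{ for all }j\ne J\right\}.
\]
For fixed $x$, reweighting the law of the fields by $W(x)$ shifts the mean of each summand of $F(x)$ by its variance. Under this law $F(x)\sim N(v,v)$, and $|F_j^-(x)|>q^{-2}$ has probability $O(hq^{-2})$ by Chebyshev's inequality. Since $M\le q$, Fubini's theorem gives
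\begin{align}
\E\{\mathbf 1_{\mathcal G}\,\Pi(A^c)\}\le\Phi\left(\frac{u-h}{\sqrt{2h}}\right)+o(1).
\label{eq:target_side}
\end{align}

\emph{Step 4: a simulated oracle.}
Fix the internal randomness of the sampler, and regard its output as a last query $x_{T+1}$. We may assume $|x_t|\le3\sqrt d$ for all $t$. Indeed, moving a more distant point onto this sphere changes neither its answer nor its membership in $A$. We strengthen the oracle so that a query $x_t$ reveals $U|_{\Nd(x_t)}$. This determines all derivatives of $g$ at $x_t$.

Let $\omega_1,\dots,\omega_{T+1}$ be further independent $N(0,2h)$ variables. The \emph{simulated oracle} answers $x_t$ with $(U^0+o_t)|_{\Nd(x_t)}$, for an offset $o_t$ chosen as follows. If the nearest earlier query is at distance less than $r_J$, its offset is reused, with ties broken by index. Otherwise $o_t=\omega_t$.

Call a sequence of queries \emph{$j$-separated} if none of its pairwise distances lies in $[r_j,R_j]$. Since $2r_j<R_j$, being at distance less than $r_j$ is an equivalence relation on such a sequence. For a $J$-separated sequence, the simulated oracle gives each class one offset. Two queries that share a node are within distance $2$, so each revealed node belongs to one class and has one value.

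Let $E$ be the event that the queries are $J$-separated and that $x_{T+1}$ fails the test defining $A$, with $g(x_{T+1})$ computed from the last answer. We claim that
\begin{align}
\Prob_{\mathrm{real}}(E)\ge\Prob_{\mathrm{sim}}(E)-o(1).
\label{eq:simulation}
\end{align}
Condition on $J$ and $(F_j^-)_{j\ne J}$, so that $E$ depends only on the answers. List the revealed values in order, once per node, and subtract the known term $\sum_{j\ne J}F_j^-(z)$ from each. Call the resulting vector $y$.

Each node and its class are functions of the preceding entries of $y$. We may therefore multiply the successive conditional densities. On $J$-separated transcripts, the density of $y$ is the centered Gaussian density it would have if the realized nodes had been fixed in advance. The two covariance matrices are
\begin{align*}
\Sigma_{\mathrm{real}}(z,z')&=2h\,k_+(\lambda_J|z-z'|^2)+\tau^2\mathbf 1(z=z'),\\
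\Sigma_{\mathrm{sim}}(z,z')&=2h\,k_-(\lambda_J|z-z'|^2)+2h\,\mathbf 1(\text{same class})+\tau^2\mathbf 1(z=z').
\end{align*}
Nodes in the same class are within $2r_J$ of each other, and nodes in different classes are at least $R_J/2$ apart. By \eqref{eq:matching}, the entries of the two matrices differ negligibly. Both matrices dominate $\tau^2I$ and have size $n_0\le(T+1)d^{C_0}$. The logarithms of the two densities differ by at most
\[
(\tau^{-4}|y|^2+\tau^{-2}n_0)\norm{\Sigma_{\mathrm{real}}-\Sigma_{\mathrm{sim}}}_{\mathrm{op}},
\]
which is negligible when $\norm y_\infty\le d$. Under the simulated oracle, this last event has unconditional probability $1-o(1)$, by Step 2 and a Gaussian tail bound for the $\omega_t$. Averaging over the conditioning proves \eqref{eq:simulation}.

\emph{Step 5: the hidden scale is not found.}
The simulated oracle uses $J$ only to decide, at each of the last $T$ queries, whether to reuse an offset. For each string $b\in\{0,1\}^T$, consider the run in which $b$ dictates these decisions. These $2^T$ runs are jointly independent of $J$, and the simulated run is one of them.

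Say that a run \emph{spoils} $j$ if its queries are not $j$-separated, or if $j$ is the least index with $|F_j^-(x_{T+1})|>q^{-2}$. The windows are disjoint, so each run spoils at most $(T+1)^2$ indices. The probability that any run spoils $J$ is at most
\[
\frac{2^T(T+1)^2}M\le C\,\frac{(\log d)^{\log2}(\log\log d)^3}{\log d}\to0.
\]

Suppose that the simulated run does not spoil $J$ and that its output passes the test. Then $|F_j^-(x_{T+1})|\le q^{-2}$ for every $j$, including $j=J$. When \eqref{eq:close} holds, the reported value at the output is
\[
\I U^0(x_{T+1})+o_{T+1}\le2/q+\max_t\omega_t.
\]
Passing the test thus requires $\max_t\omega_t>h+u-2/q$. Since $T/q\to0$, we obtain
\[
\Prob_{\mathrm{sim}}(E)\ge\Phi\left(\frac{u+h}{\sqrt{2h}}\right)^{T+1}-o(1).
\]
By \eqref{eq:simulation}, the same lower bound holds for the probability that the real output lies outside $A$.

Average over the internal randomness of the sampler, restrict to $\mathcal G$, and subtract \eqref{eq:target_side}. This bounds the expected value of $\mathbf 1_{\mathcal G}$ times the error from below by the stated quantity. Some realization in $\mathcal G$ therefore has at least this error.
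\end{proof}

In both applications we use Markov's inequality for a log-normal variable of mean one, which gives
\begin{align}
\Phi\left(\frac{u+h}{\sqrt{2h}}\right)^{T+1}\ge1-(T+1)e^{-u}.
\label{eq:markov}
\end{align}

\begin{proof}[Proof of Theorem~\ref{theorem:profile}]
Write $T=T_H(z)$. For fixed large $H$, apply Theorem~\ref{theorem:general_lower} with $h=H-1$ and $u=\log T+H^{1/4}$, and let $d\to\infty$. The targets eventually lie in $\Cl_d(H,L_H,2)$. By \eqref{eq:markov},
\[
\mathcal E_T(H,L_H)\ge1-2e^{-H^{1/4}}-\Phi\left(\frac{u-h}{\sqrt{2h}}\right),
\]
and the right side tends to $1-\Phi(z)$ as $H\to\infty$.

Now let $L=L_H\to0$, and take any sequence of targets in $\Cl_d(H,L,2)$, in any dimensions. Put $D=\H(\Pi,\Q)$. Passing to a subsequence, we may assume $L\le1/2$ and $D/H\to a\in[0,1]$. We use the process of Lemma~\ref{lemma:follmer} with $g=f$.

For $r\le1$, the measure $\mu\propto w\,N(x,rI)$ satisfies $\mathrm{LSI}(2)$. Hence
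\[
\norm{\nabla^2\log P_rw(x)}_{\mathrm{op}}=\norm{\mu(\nabla^2f)+\operatorname{Cov}_\mu(\nabla f)}_{\mathrm{op}}\le L+2L^2\le2L,
\]
so $v_t$ is a $2L$-Lipschitz function of $X_t$. The law of $X_t$ is that of $tX_1+\sqrt{t(1-t)}\,\xi$ with an independent standard Gaussian $\xi$, and it also satisfies $\mathrm{LSI}(2)$. The Poincar\'e inequality gives $\Var(|v_t|^2)\le32L^2\E|v_t|^2$. Therefore $V=\int_0^1|v_t|^2dt$ has mean $2D$ and standard deviation at most $8L\sqrt D=o(\sqrt H)$.

The martingale term in \eqref{eq:follmer} is a Brownian motion evaluated at time $V$. It follows that, under $\Pi$,
\[
\frac{f-D}{\sqrt{2H}}\to N(0,a)
\]
weakly. Let $u=Te^{-H^{1/4}}$. If $a<1$, then $\Pi(w>u)\to0$. If $a=1$, then $D\le H$ gives $\limsup\Pi(w>u)\le1-\Phi(z)$. In both cases, Lemma~\ref{lemma:imh} with $m=T$ shows that the error of IMH is at most $1-\Phi(z)+o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem:complexity}]
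The polynomial upper bound follows from Theorem~\ref{theorem:upper}. For the exponential one, $w\log w\ge-1/e$ gives $\Pi(\max(f,0))\le H+1$. Hence $\Pi(w>u)\le\delta/2$ for $u=e^{2(H+1)/\delta}$. By Lemma~\ref{lemma:imh}, IMH with $\lceil2u\log(2/\delta)\rceil$ draws has error at most $\delta$.

For the lower bound, suppose $T\le\min\{e^{H/2},\log\log d\}$. Apply Theorem~\ref{theorem:general_lower} with $h=\min\{H-1,\log\log d\}$ and $u=3h/4$. In either case for $h$, we have $T\le e^{(h+1)/2}$. By \eqref{eq:markov}, the error is at least
\[
1-Ce^{-h/4}-\Phi(-\sqrt{h/32})-\e_d,
\]
which exceeds $1/2$ when $H_0$ is large. The target is $(1-d^{-1/7})$-strongly log-concave, so it lies in $\Cl_d(H,L,\kappa)$ for large $H_0$. This proves the statement about derivative queries. Lemma~\ref{lemma:linear} also gives $\mathsf T(d,H)\ge H/1000$, and the larger of these two bounds is at least $c\min\{e^{H/2},H+\log\log d\}$.
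\end{proof}

\section{Artificial Intelligence Usage Statement}

This manuscript, including its proofs, was produced by an artificial intelligence system.

\appendix

\section{Proof of Lemma~\ref{lemma:interpolation}}

By scaling, we may take $\rho=1$. Choose a smooth $1$-periodic function $\theta:\R\to[0,1]$ that vanishes within $1/\{4(d+1)\}$ of the integers, equals $1$ at distance at least $1/\{2(d+1)\}$ from them, and satisfies $|\theta'|\le Cd$ and $|\theta''|\le Cd^2$. For $i=0,\dots,d$, let
\[
\theta_i(x)=\prod_{l=1}^d\theta\left(x_l-\frac i{d+1}\right).
\]
Each coordinate $x_l$ is at distance less than $1/\{2(d+1)\}$ from $\Z+i/(d+1)$ for at most one $i$. There are $d$ coordinates and $d+1$ values of $i$, so some $\theta_i(x)$ equals $1$. The functions $\phi_i=\theta_i/\sum_j\theta_j$ therefore form a smooth partition of unity whose first two derivatives are bounded by a fixed power of $d$.

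The $i$th grid consists of the open unit cubes with vertices in $\Z^d+\frac i{d+1}(1,\dots,1)$. To a cube with center $z$, attach the nodes $z$, $z\pm e_a/8$ and $z+(\pm e_a\pm e_b)/8$ for $1\le a,b\le d$, where $e_a$ are the coordinate vectors. Let $\Nd$ be the set of all these nodes. On this cube, let $p_iU$ be the quadratic polynomial with value $U(z)$ at $z$, and with gradient and Hessian at $z$ given by the central differences of $U$ on these nodes. Central differences are exact for quadratics. Define
\[
\I U=\sum_{i=0}^d\phi_i\,p_iU.
\]

Each $\phi_i$ vanishes near the faces of the $i$th grid, so $\I U$ is smooth. It reproduces quadratics because $\sum_i\phi_i=1$. Let $\Nd(x)$ consist of the nodes of the at most $d+1$ cubes that contain $x$. There are at most $Cd^3$ of them, all within distance $\sqrt d$ of $x$, and they determine $\I U$ near $x$. The coefficients of each relevant $p_iU$, expanded about its center, are at most $C\max_{\Nd(x)}|U|$. The product rule then gives the derivative bounds. Finally, a ball of radius $R\ge1$ meets at most $(4R)^d$ cubes of each grid, which gives the node count. \qed

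\end{document}
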